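\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\fn{{\mathfrak n}}
\def\fm{{\mathfrak m}}
\def\mQ{{\mathcal Q}}
\def\dbar{\bar\partial}
\newcommand{\I}{\operatorname{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Grad}{\operatorname{Grad}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}

\title[Degree Bounds of Lasserre's Relaxation over Critical Varieties]{Upper and Lower Degree Bounds of Lasserre's Relaxation for Polynomial Optimization over Critical Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the order at which Lasserre's hierarchy becomes exact once optimality conditions are added as constraints. For a polynomial of degree $d$ in $n$ variables, we prove that the gradient relaxation of Nie, Demmel and Sturmfels is exact at order $nd$, provided that the minimum is attained and no real number below it is an asymptotic critical value. The critical variety may have positive dimension and points at infinity. Conversely, for even $d\geq4$ and $n\geq5$, order $(n-3)(d-2)$ fails on an open set of polynomials. The generic bound $n(d-2)$ of Hua and Qu, which they expected to be suboptimal, is therefore sharp up to an additive term independent of $n$. For constrained problems the situation is different: Nie's Jacobian relaxation can need order exponential in $n$ on a problem whose KKT relaxation is exact at linear order. Finally, for generic instances, any order well above half of the Hua--Qu bound is needed only when almost all complex solutions are real.
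\end{abstract}
\maketitle

\section{Introduction}

Lasserre's hierarchy \cite{Las} replaces a polynomial optimization problem by a sequence of semidefinite programs. In general no member of the sequence is exact. The standard remedy is to add first order optimality conditions as equations. The objective takes finitely many values on the resulting critical variety, and this forces exactness at some order. The cost of the method depends on that order, which is the subject of this paper.

\subsection{Background}
Write $\R[x]=\R[x_1,\ldots,x_n]$. Let $\R[x]_t$ be the space of polynomials of degree at most $t$, and $\Sigma_{2k}$ the cone of sums of squares (SOS) in $\R[x]_{2k}$. Consider
\begin{equation}\label{eq:pop}
f_*:=\inf\{f(x):x\in\R^n,\ g_1(x)=\cdots=g_r(x)=0\}.
\end{equation}
For $g=(g_1,\ldots,g_r)$ put
\[
\I(g)_t:=\Big\{\sum_i\lambda_ig_i:\ \lambda_i\in\R[x],\ \deg(\lambda_ig_i)\le t\Big\},\qquad \mQ(g)_{2k}:=\Sigma_{2k}+\I(g)_{2k}.
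\]
A linear functional $\Lambda$ on $\R[x]_{2k}$ is \emph{feasible} if $\Lambda(1)=1$ and $\Lambda\ge0$ on $\mQ(g)_{2k}$. For $2k\ge\deg f$, the SOS and moment relaxations of order $k$ are
\[
f^{sos}_k:=\sup\{c:f-c\in\mQ(g)_{2k}\},\qquad f^{mom}_k:=\inf\{\Lambda(f):\Lambda\text{ feasible}\}.
\]
We have $f_k^{sos}\le f_k^{mom}\le f_*$, and we call order $k$ \emph{exact} if $f_k^{sos}=f_*$. We do not require the supremum to be attained. All our lower bounds hold for the moment relaxation, and hence for both.

Optimality conditions are used in three classical ways.
\begin{itemize}
\item To compute $F_*:=\inf_{\R^n}F$, the \emph{gradient relaxation} \cite{NDS} takes $f=F$ and $g=\nabla F$. We denote its values by $F_k^{sos}$ and $F_k^{mom}$.
\item The \emph{KKT relaxation} \cite{DNP} of \eqref{eq:pop} adds variables $\mu_i$ and the equations $\nabla f=\sum_i\mu_i\nabla g_i$.
\item The \emph{Jacobian relaxation} \cite{NieJ} avoids the new variables. It adds equations stating that $\nabla f,\nabla g_1,\ldots,\nabla g_r$ are linearly dependent.
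\end{itemize}

\subsection{Related work}
Nie \cite{NieJ} proved that the Jacobian relaxation is exact at some order whenever the constraints are nonsingular and the minimum is attained. This includes the gradient relaxation. For generic problems on the sphere, an exponential bound on the order appears in \cite{HNW}. The bounds of \cite{MM} allow degenerate critical loci, but rest on the tower of exponentials in the effective Positivstellensatz \cite{LPR}. Without optimality conditions, the order depends on the conditioning of the problem; see \cite{Huang}.

Our starting point is the work of Hua and Qu \cite{HQ}, who use the following condition. Here $p^\infty$ is the homogeneous part of highest degree of $p$.
\begin{ass}\label{ass:inf}
The system is square, $g=(g_1,\ldots,g_n)$ with $d_i:=\deg g_i\geq1$, and $g_1^\infty,\ldots,g_n^\infty$ have no common zero in $\CC^n\setminus\{0\}$.
\end{ass}
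Under this assumption they prove exactness at every order $k\ge\max(\fn,\deg(f)/2)$, where $\fn:=\sum_i(d_i-1)$. See \cite{BKM} for an extension to graded bases of zero-dimensional ideals. For the gradient of a polynomial of degree $d$, we have $\fn=n(d-2)$. Hua and Qu expect this bound to be suboptimal, and they ask whether the relation between the objective and the constraints can improve it. They also ask for degree bounds over the KKT ideal, where Assumption~\ref{ass:inf} rarely holds.

The hypercube supports the expectation of an improvement. There $\fn=n$, but order $\lceil(n+\deg f-1)/2\rceil$ is exact \cite{FSP,STKI}. The known examples that need order $n$ use inequality constraints or an objective of degree $n$ \cite{KLM}.

\subsection{Contribution}
A number $a\in\CC$ is an \emph{asymptotic critical value} of $F$ if there are points $x^{(j)}\in\CC^n$ with
\[
|x^{(j)}|\to\infty,\qquad F(x^{(j)})\to a,\qquad |x^{(j)}|\,|\nabla F(x^{(j)})|\to0.
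\]
These values form a finite set $K_\infty(F)$. We replace Assumption~\ref{ass:inf} by Malgrange's condition at the real levels below $F_*$.
\begin{ass}\label{ass:mal}
No real number smaller than $F_*$ belongs to $K_\infty(F)$.
\end{ass}
If $\nabla F$ satisfies Assumption~\ref{ass:inf}, then $K_\infty(F)$ is empty. Assumption~\ref{ass:mal} is much weaker, since it imposes nothing at nonreal levels or at levels $\ge F_*$. In particular it does not require the minimizers, or the other real critical points, to be isolated. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Let $n\ge2$, and let $F\in\R[x]$ of degree $d\ge2$ be bounded below and satisfy Assumption~\ref{ass:mal}. Then $F-c\in\mQ(\nabla F)_{2nd}$ for every $c<F_*$. Thus, if $F_*$ is attained, the gradient relaxation is exact at order $nd$.
\item[(b)] Let $n\ge5$ and let $d\ge4$ be even. There is a nonempty Euclidean open set of polynomials $F$ of degree $d$ such that $F^\infty$ is positive definite, $\nabla F$ satisfies Assumption~\ref{ass:inf}, and
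\[
F_k^{mom}<F_*\quad\text{for }k=(n-3)(d-2).
\]
\end{enumerate}
\end{theorem}

Part (b) answers the question of Hua and Qu: under their hypothesis the worst-case order is $n(d-2)-O(d)$. For quartics it lies between $2n-5$ and $2n$. So the relation between objective and constraints cannot lower the leading term. By part (a), what it does give is a linear bound far beyond the generic case. We do not remove Assumption~\ref{ass:mal} altogether. Corollary~\ref{cor:null} shows that doing so is equivalent, up to a factor $O(n)$, to bounding degrees in the real Nullstellensatz.

The proof of (a) uses more than the finiteness of the set of critical values. Our second result shows that it has to, and that eliminating the Lagrange multipliers can have an exponential cost.

\begin{theorem}\label{thm:exp}
For every $m\ge2$ there is a problem \eqref{eq:pop} in $n=2m+3$ variables, with a linear objective and quadratic constraints with coefficients in $\{0,\pm1,\pm2\}$, such that:
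\begin{enumerate}
\item[(a)] the minimum is attained, and the constraint gradients are linearly independent at every complex feasible point;
\item[(b)] the Jacobian moment relaxation has value $-\infty$ at every order $k<2^{m-1}$;
\item[(c)] the KKT relaxation is exact at order $2m$.
\end{enumerate}
The Jacobian relaxation remains inexact at these orders if a sufficiently large ball constraint is added.
\end{theorem}

We also explain why half of the bound $\fn$ is often enough. Theorem~\ref{thm:real} shows that for a generic system the order is governed by the number of nonreal solutions.

Several ingredients are borrowed. Skoda's theorem was brought to the effective Nullstellensatz by Brownawell \cite{Bro}. The set $T_\delta$ in Section~\ref{sec:upper} is a complex version of Schweighofer's gradient tentacle \cite{Schw}. Cayley--Bacharach relations have served as obstructions to SOS since Hilbert \cite{Hil,Ble}. The use of closed truncated cones to rule out degree bounds follows Scheiderer \cite{Sche}, who also found a nonnegative polynomial that is not SOS modulo its gradient ideal (see \cite{NDS}). Repeated squaring gives exponential lower bounds for refutations in \cite{GV}, and a signature count on finite sets is used for SOS multipliers in \cite{BGP}.

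\subsection{Organization}
Section~\ref{sec:pre} collects the results that we quote. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:kkt} treats the KKT and Jacobian relaxations. Section~\ref{sec:disc} discusses Assumption~\ref{ass:mal} and the role of real solutions, and Section~\ref{sec:con} concludes. Four lemmas are proved in the appendices.

\section{Notations and preliminaries}\label{sec:pre}

Given $g$, let $A:=\R[x]/\langle g\rangle$, and let $A_t$ be the image of $\R[x]_t$ in $A$. Under Assumption~\ref{ass:inf}, put $N:=d_1\cdots d_n$ and
\[
H(t):=\#\{a\in\mathbb Z^n:0\le a_i<d_i,\ a_1+\cdots+a_n\le t\}.
\]
\begin{theorem}[see \cite{HQ,EGH}]\label{thm:ci}
Under Assumption~\ref{ass:inf}:
\begin{enumerate}
\item[(a)] $\langle g\rangle\cap\R[x]_t=\I(g)_t$, $\dim A_t=H(t)$ and $\dim A=N$;
\item[(b)] $A_{\fn-1}$ contains no nonzero ideal of $A$.
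\end{enumerate}
\end{theorem}
Part (b) is the Cayley--Bacharach property. It holds because the associated graded algebra of $A$ is $\R[x]/\langle g_1^\infty,\ldots,g_n^\infty\rangle$, which is Gorenstein with socle in degree $\fn$. The leading form of a nonzero element thus has a nonzero multiple of degree $\fn$.

On $\CC^n$ put $\rho(x):=(1+|x|^2)^{1/2}$. Integrals are over $\CC^n$ with Lebesgue measure, and $C$ denotes a positive constant that may change from line to line. Let $K(F)$ be the union of $K_\infty(F)$ and the set of complex critical values of $F$. Equivalently, $K(F)$ is the set of finite limits of $F$ along sequences on which $\rho|\nabla F|\to0$.

\begin{theorem}[see \cite{KOS,JK}]\label{thm:K}
The set $K(F)$ is finite for every polynomial $F$.
\end{theorem}

\begin{theorem}\label{thm:L2}
Let $n\ge2$ and $0<\theta\le1$, and let $\varphi$ be plurisubharmonic on $\CC^n$.
\begin{enumerate}
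\item[(a)] \textup{(H\"ormander; see \cite[Theorem VIII.6.9]{Dem})} If $\omega$ is a smooth $\dbar$-closed $(0,1)$-form with $\int|\omega|^2\rho^2e^{-\varphi}<\infty$, then $\omega=\dbar v$ for some $v$ with $\int|v|^2\rho^{-2\theta}e^{-\varphi}<\infty$.
\item[(b)] \textup{(Skoda \cite[Th\'eor\`eme 1]{Sko})} If $p,g_1,\ldots,g_n$ are entire, $g\not\equiv0$, and $\int|p|^2|g|^{-2(n+\theta)}e^{-\varphi}<\infty$, then $p=\sum_i\lambda_ig_i$ for entire functions $\lambda_i$ with $\int|\lambda_i|^2|g|^{-2(n-1+\theta)}e^{-\varphi}<\infty$.
\end{enumerate}
\end{theorem}
Monomials are orthogonal for radial weights. Therefore
\begin{equation}\label{eq:liou}
q\text{ entire and }\int|q|^2\rho^{-2b}<\infty\ \Longrightarrow\ q\text{ is a polynomial of degree}<b-n.
\end{equation}

\section{Linear degree bound over the gradient ideal}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(a). One can write $F-c$ as a square modulo the gradient ideal by interpolating $\sqrt{w-c}$ at the critical values and substituting $w=F$. There may be exponentially many critical values, so this gives an exponential degree. We instead substitute $F$ into a smooth function, and correct the result to a polynomial by solving a $\dbar$-equation. The degree is then controlled by the following inequality of \L ojasiewicz type, whose short proof is in Appendix~\ref{app:loj}.

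\begin{lemma}\label{l:loj}
For every polynomial $F$ there is $C$ such that
\[
\min\big(1,\dist(F(x),K(F))\big)\le C\rho(x)|\nabla F(x)|\qquad\text{for all }x\in\CC^n.
\]
\end{lemma}
Here the distance to the empty set is $+\infty$. In the next statement $F$ need not be bounded below.

\begin{prop}\label{p:upper}
Let $n\ge2$ and let $F\in\R[x]$ have degree $d\ge2$. Let $c\in\R\setminus K(F)$ satisfy $F>c$ at every real critical point. Let $\ell\ge0$ be an integer such that
\begin{equation}\label{eq:null}
-1\in\mQ(F-a)_{2\ell}\qquad\text{for all }a\in K_\infty(F)\cap(-\infty,c).
\end{equation}
Then $F-c\in\mQ(\nabla F)_{2k}$ for $k=nd+(n+1)\ell$. If $K_\infty(F)\cap(-\infty,c)$ is empty, the certificate uses a single square.
\end{prop}

\begin{proof}
Put $K=K(F)$, $L=(n+1)\ell$ and
\[
T_\delta:=\{x\in\CC^n:\rho(x)|\nabla F(x)|<\delta\}.
\]
Call a function $u$ \emph{symmetric} if $u(\bar x)=\overline{u(x)}$. A symmetric polynomial has real coefficients.

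\emph{Step 1: a smooth certificate.} We construct $\delta\in(0,1)$ and finitely many smooth symmetric functions $u_j$ on $\CC^n$ such that
\begin{equation}\label{eq:u}
|u_j|\le C\rho^L,\qquad|\dbar u_j|\le C\rho^L|\nabla F|,\qquad\dbar u_j=0\text{ on }T_\delta,
\end{equation}
and such that $R:=F-c-\sum_ju_j^2$ satisfies
\begin{equation}\label{eq:R}
|R|\le C\rho^{2L+d}\min(1,\rho|\nabla F|)^{n+1}.
\end{equation}

The set $K$ is finite and stable under conjugation. Choose $\eta\in(0,1)$ so that the closed discs of radius $2\eta$ around its points are disjoint, those centred in $(-\infty,c)$ miss $[c,\infty)$, and all the others miss $(-\infty,c]$. Let $\chi$ be a smooth real radial function on $\CC$, equal to $1$ for $|w|\le\eta$ and supported in $|w|<2\eta$. Square roots below are principal. There are three kinds of points $a\in K$.

(i) If $a\notin(-\infty,c)$, we attach to $a$ the function $\chi(F-a)\sqrt{F-c}$.

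(ii) Suppose $a<c$ and $a\notin K_\infty(F)$. The critical points with value $a$ form a bounded complex algebraic set, hence a finite one, and none of them is real. Choose disjoint closed balls around these points $\xi$, on which $|F-a|<\eta$. Choose smooth real functions $\psi_\xi$ supported in these balls, equal to $1$ near $\xi$, with $\psi_{\bar\xi}(\bar x)=\psi_\xi(x)$. Choose signs with $\epsilon_{\bar\xi}=-\epsilon_\xi$. We attach to $a$ the function $\mathbf i\sum_\xi\epsilon_\xi\psi_\xi\sqrt{c-F}$, where $\mathbf i^2=-1$.

Let $u_0$ be the sum of all the functions in (i) and (ii). It is symmetric.

(iii) Suppose $a<c$ and $a\in K_\infty(F)$. By \eqref{eq:null}, $1+\sigma=\lambda(F-a)$ with $\sigma\in\Sigma_{2\ell}$ and $\deg\lambda\le2\ell$. Write $(1+\sigma)^{n+1}=1+\sum_jr_j^2$ with $r_j\in\R[x]_L$. Each function $\chi(F-a)\sqrt{c-F}\,r_j$ becomes a further member of the family $(u_j)$.

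By Lemma~\ref{l:loj}, for small $\delta$ we have $\dist(F,K)<\eta$ on $T_\delta$. In case (ii), for small $\delta$, each point of $T_\delta$ with $|F-a|<\eta$ lies in the interior of some set $\{\psi_\xi=1\}$. Otherwise there would be a sequence staying away from the points $\xi$ along which $\rho|\nabla F|\to0$ and, by Lemma~\ref{l:loj}, $F\to a$. It would have no accumulation point, so $a\in K_\infty(F)$.

All cutoffs are therefore locally constant on $T_\delta$. Moreover $|\dbar(\chi(F-a))|\le C|\nabla F|$, and $\dbar\psi_\xi$ has compact support on which $\nabla F\ne0$. This gives \eqref{eq:u}.

Outside $T_\delta$, inequality \eqref{eq:R} follows from \eqref{eq:u}. At a point of $T_\delta$ with $|F-a|<\eta$, we have $R=0$ in cases (i) and (ii). In case (iii) we have $R=(F-c)\lambda^{n+1}(F-a)^{n+1}$, and \eqref{eq:R} follows from Lemma~\ref{l:loj}.

\emph{Step 2: correction to polynomials.} Put $\theta=1/(d+3)$, $\alpha=n+\theta$, and
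\[
\|v\|_s^2:=\int|v|^2|\nabla F|^{-2\alpha}\rho^{-2s}.
\]
The function $\varphi=2\alpha\log|\nabla F|+2(2n+L+2\theta)\log\rho$ is plurisubharmonic. Since $|\nabla F|\ge\delta/\rho$ wherever $\dbar u_j\ne0$, \eqref{eq:u} gives
\[
\int|\dbar u_j|^2\rho^2e^{-\varphi}\le C\int\rho^{2L+2+2(\alpha-1)-2(2n+L+2\theta)}=C\int\rho^{-2n-2\theta}<\infty.
\]
By Theorem~\ref{thm:L2}(a) there are functions $v_j$ such that $q_j:=u_j-v_j$ is entire and
\[
\|v_j\|_s<\infty,\qquad s:=2n+L+3\theta.
\]
After averaging $v_j(x)$ with $\overline{v_j(\bar x)}$, we may assume that $q_j$ is symmetric. Put $b:=\alpha(d-1)+s$, so that
\begin{equation}\label{eq:b}
b-n=nd+L+\theta(d+2)<k+1.
\end{equation}
From $|\nabla F|\le C\rho^{d-1}$ and $|u_j|\le C\rho^L$ we get $\int|q_j|^2\rho^{-2b}<\infty$. By \eqref{eq:liou} and \eqref{eq:b}, $q_j\in\R[x]_k$.

\emph{Step 3: division.} Consider the real polynomial
\[
p:=F-c-\sum_jq_j^2=R+\sum_jv_j(u_j+q_j).
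\]
Since $|u_j+q_j|\le C\rho^k$, the last sum has finite norm $\|\cdot\|_{s+k}$. Since $\alpha\le n+1$, \eqref{eq:R} gives $|R|\,|\nabla F|^{-\alpha}\le C\rho^{2L+d+\alpha}$. Also
\[
s+k-(2L+d+\alpha)=n+(n-1)d+2\theta>n.
\]
Hence $\|p\|_{s+k}<\infty$. Theorem~\ref{thm:L2}(b), with weight $2(s+k)\log\rho$, gives $p=\sum_i\lambda_i\partial_iF$ with $\lambda_i$ entire and
\[
\int|\lambda_i|^2\rho^{-2(b-(d-1)+k)}\le C\int|\lambda_i|^2|\nabla F|^{-2(\alpha-1)}\rho^{-2(s+k)}<\infty.
\]
By \eqref{eq:liou} and \eqref{eq:b}, $\lambda_i$ is a polynomial of degree at most $2k-(d-1)$. Taking real parts of the coefficients shows that $p\in\I(\nabla F)_{2k}$. If case (iii) does not occur, the only square is $q_0^2$.
\end{proof}

Theorem~\ref{thm:main}(a) follows by taking $\ell=0$. If $c\in K(F)$, apply the proposition to a slightly larger number and add a positive constant.

\section{Sharpness of the degree bound}\label{sec:lower}

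In this section we prove Theorem~\ref{thm:main}(b). We first show that when all solutions are real, an obstruction at a single point survives almost up to order $\fn$. We then build a gradient system of this kind.

\subsection{From a local obstruction to a degree bound}
The following standard separation argument applies to any system $g$ with $A\ne0$.

\begin{lemma}\label{l:sep}
Suppose that $\sum_iq_i^2=0$ with $q_i\in A_k$ implies that all $q_i=0$. Suppose that $p\in A_{2k}$ is not a sum of squares of elements of $A_k$. Then there is a linear functional $\Lambda$ on $A_{2k}$ with $\Lambda(1)=1$, $\Lambda(p)<0$, and $\Lambda(q^2)>0$ for all nonzero $q\in A_k$.
\end{lemma}
\begin{proof}
Fix a basis of $A_k$. The elements of $A_{2k}$ that have a positive semidefinite Gram matrix of trace one form a compact convex set $S$ with $0\notin S$. So some functional $\Lambda_0$ is positive on $S$, and the cone generated by $S$ is closed. Some $\Lambda_1$ is then nonnegative on $S$ and negative at $p$. Normalize $\Lambda_1+\epsilon\Lambda_0$ for small $\epsilon>0$.
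\end{proof}

\begin{prop}\label{p:lower}
Let $g$ satisfy Assumption~\ref{ass:inf}, with $g(0)=0$. Suppose that all the other complex solutions are real and simple. Let $(B,\fm)$ be the local algebra of $A$ at $0$, and let $s\ge1$ be an integer such that
\begin{equation}\label{eq:loc}
\sum_iq_i^2=0\text{ in }B\ \Longrightarrow\ q_i\fm^s=0\text{ for all }i.
\end{equation}
Let $k\le\fn-s$, and suppose that $f\in\R[x]_{2k}$ is not SOS in $B$. Then there is $\eta>0$ such that the moment relaxation of order $k$ has value at most $-\eta$ for all data $(\tilde f,\tilde g)$ of the same degrees close enough to $(f,g)$.
\end{prop}
\begin{proof}
We have $A\simeq B\times\R\times\cdots\times\R$. Suppose that $\sum_iq_i^2=0$ with $q_i\in A_k$. Each $q_i$ vanishes in the factors $\R$. By \eqref{eq:loc}, it is therefore annihilated in $A$ by all monomials of degree $s$. So $q_iA\subset A_{k+s-1}\subset A_{\fn-1}$, and $q_i=0$ by Theorem~\ref{thm:ci}(b). Lemma~\ref{l:sep} gives a feasible $\Lambda$ with $\Lambda(f)<0$, such that $q\mapsto\Lambda(q^2)$ is positive definite on a complement $W$ of $\I(g)_k$ in $\R[x]_k$.

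Assumption~\ref{ass:inf} is an open condition. By Theorem~\ref{thm:ci}(a), the spaces $\I(\tilde g)_t$ have constant dimension, so they vary continuously with $\tilde g$. Hence there is $\tilde\Lambda$ close to $\Lambda$ which vanishes on $\I(\tilde g)_{2k}$ and has $\tilde\Lambda(1)=1$. The space $W$ is still a complement of $\I(\tilde g)_k$, and the form is still positive definite on $W$. Since $\I(\tilde g)_k\R[x]_k\subset\I(\tilde g)_{2k}$, the functional $\tilde\Lambda$ is feasible. Take $\eta=-\Lambda(f)/2$.
\end{proof}

As a first consequence, the general bound of \cite{HQ} cannot be lowered at all, even for linear objectives.

\begin{corollary}\label{cor:ci}
Let $n\ge2$ and $d_1,\ldots,d_n\ge2$. There is a nonempty open set of feasible problems with these degrees and a linear objective, satisfying Assumption~\ref{ass:inf}, for which $f^{mom}_{\fn-1}<f_*$.
\end{corollary}
\begin{proof}
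Take $f=x_1$ and
\begin{equation}\label{eq:double}
g_1=x_1(x_1-x_2-\cdots-x_n)\prod_{j=1}^{d_1-2}\big(x_1-j-\tfrac12\big),\qquad g_i=\prod_{j=0}^{d_i-1}(x_i-j)\quad(i\ge2).
\end{equation}
All solutions are real, and $f_*=0$. The only multiple solution is $0$, where $B=\R[x_1]/\langle x_1^2\rangle$. Apply Proposition~\ref{p:lower} with $s=1$. The solutions of a nearby system are close to those of $g$, and the simple ones stay real. So its optimal value is finite and exceeds $-\eta$.
\end{proof}

\subsection{A polynomial with only real critical points}
A double point is of no use for the gradient relaxation, because $F$ is constant in its local algebra. We need a deeper singularity. It must be a global minimizer, and all the remaining critical points must be real and simple.

Write $d=2e$. Let $m=3$ if $d=4$, and $m=2$ otherwise. Let $z=(z_1,\ldots,z_m,t)$. Denote by $J(\Phi)$ the ideal generated by the partial derivatives of $\Phi$. The next two lemmas are proved in Appendix~\ref{app:forms}.

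\begin{lemma}\label{l:form}
There is a positive definite form $\Phi(z)$ of degree $d$ which is not SOS, has no nonzero complex critical point, and is such that $G:=\Phi(\,\cdot\,,1)$ has $(d-1)^m$ distinct real critical points.
\end{lemma}

\begin{lemma}\label{l:jac}
If $\Phi(z)$ is any positive definite form of degree $d$ that is not SOS, then $J(\Phi)$ contains no nonzero SOS form of degree at most $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the variables $(z,y)$, where $y$ has $n-m-1\ge1$ coordinates. Take $\Phi$ and $G$ from Lemma~\ref{l:form}.

\emph{Step 1: making the critical points real.} Let $P(u)=u^2+O(u^3)$ be a real polynomial of degree $d$, positive for real $u\ne0$, whose derivative has $d-1$ distinct real roots. A positive multiple of $\prod_{j=0}^{e-1}(u-j)^2+\eta u^2$ with small $\eta>0$ will do. Let $\mathcal B$ be the set of nonzero vectors $b$ with $P'(b_j)=0$ for all $j$. Define $\phi$ by
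\[
\phi(0)=0,\qquad\phi'(t)=-M\prod_{j=1}^{d-3}(t-j).
\]
Fix $M$ so large that, for every $b\in\mathcal B$ and every critical point $\beta$ of $G$, the polynomial
\begin{equation}\label{eq:line}
d\,G(\beta)t^{d-1}+|b|^2\phi'(t)
\end{equation}
has $d-1$ distinct nonzero real roots. This is possible because $G(\beta)>0$: as $M\to\infty$, there are $d-3$ roots tending to $1,\ldots,d-3$, and two of opposite signs and of size comparable to $\sqrt M$.

By Euler's identity, each root $t$ of \eqref{eq:line} gives a critical point $t(\beta,1)$ of $\Phi(z)+|b|^2\phi(t)$. For each $b$ we get $(d-1)^{m+1}$ distinct real critical points. This is the B\'ezout number, so they are nondegenerate. For small $\epsilon>0$, put $\phi_\epsilon(t)=\epsilon^d\phi(t/\epsilon)$ and
\[
F_\epsilon(z,y):=\Phi(z)+\sum_jP(y_j)+\phi_\epsilon(t)\sum_jy_j^2.
\]
After the substitution $z=\epsilon\zeta$, the equations $\nabla F_\epsilon=0$ become
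\[
\nabla_\zeta\Big(\Phi(\zeta)+\phi(\zeta_{m+1})\sum_jy_j^2\Big)=0,\qquad P'(y_j)+2\epsilon^d\phi(\zeta_{m+1})y_j=0.
\]
At $\epsilon=0$, the solutions with $y\in\mathcal B$ are real and simple. By the implicit function theorem, $F_\epsilon$ has $(d-1)^n-(d-1)^{m+1}$ nondegenerate real critical points.

Since $\deg\phi=d-2$, the coefficients of $\phi_\epsilon$ tend to $0$. Put $\Theta:=|z|^d+|y|^2+|y|^d$. On $\R^n$ we have $\Phi+\sum_jP(y_j)\ge\Theta/C$, and $|t|^i|y|^2\le\Theta$ for $0\le i\le d-2$. We can therefore fix $\epsilon$ so that, in addition, $F_\epsilon\ge\Theta/C$ on $\R^n$ and $\nabla F_\epsilon$ satisfies Assumption~\ref{ass:inf}.

\emph{Step 2: creating the obstruction.} The graded algebra $\R[z]/J(\Phi)$ is nonzero in all degrees up to $(m+1)(d-2)\ge d+1$. Choose monomials $a$ and $a'$ in $z$, of degrees $e$ and $e+1$, with $aa'\notin J(\Phi)$. For small $\delta>0$, put
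\[
h:=a+\tfrac12\big(a'+\phi_\epsilon'(0)\,ta\big),\qquad F:=F_\epsilon+2\delta y_1h(z).
\]
The new term has degree at most $e+2\le d$, and $|y_1h|\le C\Theta$ on $\R^n$. So for small $\delta$, the polynomial $F$ retains all the properties of $F_\epsilon$ listed in Step 1. In particular $F_*=F(0)=0$, and $F^\infty$ is positive definite.

Near the origin, the equations $\nabla_yF=0$ define a power series $y(z)$, with $y_j=0$ for $j\ge2$ and $y_1=-\delta h/(1+\phi_\epsilon)+O(|z|^{2e})$. Put $\Psi(z):=F(z,y(z))$. The local algebra of $\nabla F$ at the origin is $B=\R[[z]]/J(\Psi)$, and the class of $F$ in $B$ is that of $\Psi$. Since $3e\ge d+2$,
\begin{equation}\label{eq:Psi}
\Psi=\Phi-\frac{\delta^2h^2}{1+\phi_\epsilon}+O(|z|^{3e})=\Phi_\delta-\delta^2aa'+O(|z|^{d+2}),
\end{equation}
where $\Phi_\delta:=\Phi-\delta^2a^2$.

For small $\delta$, the form $\Phi_\delta$ is positive definite, is not SOS, and has no nonzero complex critical point. Its partial derivatives thus form a regular sequence. The graded pieces of $J(\Phi_\delta)$ have constant dimension, so $aa'\notin J(\Phi_\delta)$ for small $\delta$. Fix such a $\delta$.

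When the lowest forms of the generators of an ideal of $\R[[z]]$ form a regular sequence, they generate its ideal of lowest forms \cite{VV}. The associated graded algebra of $(B,\fm)$ is therefore $\R[z]/J(\Phi_\delta)$. In particular
\begin{equation}\label{eq:B}
\dim B=(d-1)^{m+1},\qquad\fm^{(m+1)(d-2)+1}=0.
\end{equation}
By B\'ezout's theorem, the origin and the real points found in Step 1 account for all complex critical points of $F$.

\emph{Step 3: conclusion.} We claim that in $B$,
\begin{equation}\label{eq:ord}
\sum_iq_i^2\in\fm^{d+1}\ \Longrightarrow\ q_i\in\fm^{e+1}\text{ for all }i.
\end{equation}
Lift the $q_i$ to power series. If one of them has order at most $e$, then the lowest form of $\sum_iq_i^2$ is a nonzero SOS of degree at most $d$. It is also the lowest form of an element of $J(\Psi)$, so it lies in $J(\Phi_\delta)$. This contradicts Lemma~\ref{l:jac}.

By \eqref{eq:Psi} and Euler's identity, the class of $F$ in $B$ is that of
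\[
\Psi-\tfrac1d\,z\cdot\nabla\Psi=\tfrac{\delta^2}{d}\,aa'+O(|z|^{d+2}).
\]
It lies in $\fm^{d+1}$ but not in $\fm^{d+2}$. By \eqref{eq:ord}, it is not SOS in $B$.

Finally take $s=3(d-2)$. For both values of $m$ we have $e+s\ge(m+1)(d-2)$, so \eqref{eq:ord} and \eqref{eq:B} imply \eqref{eq:loc}. Apply Proposition~\ref{p:lower} with $k=\fn-s=(n-3)(d-2)$. It gives $\eta>0$ with $\tilde F_k^{mom}\le-\eta$ for all $\tilde F\in\R[x]_d$ near $F$. Since $F^\infty$ is positive definite, $\tilde F_*\to0$ as $\tilde F\to F$. A small neighbourhood of $F$ is the required open set.
\end{proof}

Because the set is open, it contains polynomials with a unique minimizer and only nondegenerate critical points.

\section{Application to KKT and Jacobian relaxations}\label{sec:kkt}

\subsection{The KKT relaxation}
The KKT equations of \eqref{eq:pop} are the gradient equations of the Lagrangian $\mathcal L(x,\mu)=f-\sum_i\mu_ig_i$. Proposition~\ref{p:upper} thus gives a bound of the kind requested in \cite{HQ}, under conditions that hold generically.

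\begin{corollary}
Let $r\ge1$, let $f,g_1,\ldots,g_r$ be nonconstant, and suppose that $f_*$ is attained. Suppose that $\nabla g_1,\ldots,\nabla g_r$ are independent at every complex zero of $g$. Suppose also that $\nabla f^\infty,\nabla g_1^\infty,\ldots,\nabla g_r^\infty$ are independent at every nonzero common complex zero of $f^\infty,g_1^\infty,\ldots,g_r^\infty$. Then the KKT relaxation is exact at order $(n+r)\deg\mathcal L$.
\end{corollary}
\begin{proof}
We show that $K_\infty(\mathcal L)$ is empty. Along a sequence $(x,\mu)\to\infty$ defining an asymptotic critical value, $g(x)\to0$ and $\mu\cdot g(x)\to0$. So $f(x)$ is bounded. If $x$ has a bounded subsequence, the first hypothesis bounds $\mu$ along it, which is absurd. We may thus assume that $|x|\to\infty$ and $x/|x|\to\xi$. Then $f^\infty$ and all the $g_i^\infty$ vanish at $\xi$. By the second hypothesis, the distance from $\nabla f(x)$ to the span of the $\nabla g_i(x)$ is eventually at least $|x|^{\deg f-1}/C$. This contradicts $\nabla_x\mathcal L\to0$.

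At real critical points $\mathcal L=f\ge f_*$, and every minimizer is a KKT point. Apply Proposition~\ref{p:upper} with $\ell=0$, and note that $f-\mathcal L$ lies in the truncated ideal.
\end{proof}

\subsection{The Jacobian relaxation}
In the following example the objective takes exponentially many values. The functions that tell these values apart are available in low degree only after multiplication by an unbounded factor.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The variables are $w,t,u_0,\ldots,u_m,y_0,\ldots,y_{m-1}$, and we set $y_m:=0$. We minimize $f=w$ subject to
\begin{equation}\label{eq:exp}
\begin{gathered}
tu_0-1=0,\qquad wu_m-y_0=0,\\
u_{i+1}-u_i^2=0,\qquad y_{i+1}u_m-2y_i^2+u_m^2=0\qquad(0\le i<m).
\end{gathered}
\end{equation}
Put $M=2^m$ and $u=u_0$, and let $\mathsf T_j$ be the Chebyshev polynomials. In $A$ we have $t=u^{-1}$, $u_i=u^{2^i}$ and $y_i=u^M\mathsf T_{2^i}(w)$. Eliminating these variables gives
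\[
A\simeq\R[u,u^{-1},w]/\langle\mathsf T_M(w)\rangle\simeq\R[u,u^{-1}]^M,
\]
because $\mathsf T_M$ has $M$ distinct real roots. So the $n-1$ equations \eqref{eq:exp} define a smooth reduced curve, and $f_*=-\cos(\pi/2M)$. This proves (a).

The function $w$ is constant on each component. The equations added by the Jacobian relaxation therefore vanish on the curve, and are zero in $A$.

Let $2k<M$ and $c\in\R$. Suppose that $w-c=\sum_jq_j^2$ in $A$, with $\deg q_j\le k$. On each component, $q_j$ is a Laurent polynomial in $u$ which is bounded on $\R\setminus\{0\}$. It thus equals its coefficient of $u^0$. A monomial of degree at most $k$ that involves some $y_i$ carries a power of $u$ at least $M-(k-1)>0$, so it does not contribute to this coefficient. Hence $q_j=p_j(w)$ in $A$, for a univariate polynomial $p_j$ of degree at most $k$. The polynomial $w-c-\sum_jp_j(w)^2$ then has $M>2k$ roots, so it vanishes identically. This is impossible.

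A sum of squares in $A$ vanishes only if each term does. Lemma~\ref{l:sep} gives a functional $\Lambda$ on $A_{2k}$ with $\Lambda(1)=1$ and $\Lambda(w)<c$, whose quadratic form is positive definite on $A_k$. It is feasible for the Jacobian relaxation. Since $c$ is arbitrary, (b) follows. Take $c=-1$ and $k=M/2-1$. By positive definiteness, for all large $R$ we have $\Lambda((R^2-|x|^2)q^2)\ge0$ for all $q\in A_{k-1}$, where $x$ is the vector of all variables. This proves the assertion about the ball constraint.

For (c), let $\mu$ be the multiplier of the constraint $wu_m-y_0=0$. The KKT equation for the variable $w$ is $1-\mu u_m=0$. Consider the auxiliary system
\[
z_{i+1}-2z_i^2+1=0\quad(0\le i<m),\qquad z_m:=0.
\]
It satisfies Assumption~\ref{ass:inf} with $\fn=m$. Its solutions are real and simple, and the minimum of $z_0$ over them is $f_*$. By Theorem~\ref{thm:ci}(a) we can interpolate $\sqrt{z_0-f_*}$ in degree $m$, and we obtain
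\[
z_0-f_*=q(z)^2+\sum_i\lambda_i(z)(z_{i+1}-2z_i^2+1)
\]
with all terms of degree at most $2m$. Substitute $z_i=\mu y_i$ and use the identities
\begin{align*}
z_{i+1}-2z_i^2+1&=\mu^2(y_{i+1}u_m-2y_i^2+u_m^2)+(1-\mu u_m)(1+\mu u_m+\mu y_{i+1}),\\
w-z_0&=w(1-\mu u_m)+\mu(wu_m-y_0).
\end{align*}
The result is a certificate for $w-f_*$ of degree at most $4m$.
\end{proof}

\section{Discussions on the assumptions}\label{sec:disc}

\subsection{The scope of Assumption~\ref{ass:mal}}
The assumption holds whenever $|\nabla F|$ is bounded away from zero outside a compact subset of $\CC^n$. This includes the sparse polynomials that are convenient and nondegenerate for their Newton polytope \cite{Brou}. It can fail only at finitely many real levels, and those levels contain no real point.

The next result measures the cost of such levels. Let $\Grad(n,d)$ be the least $k$ such that $F-c\in\mQ(\nabla F)_{2k}$ for all $F\in\R[x]_d$ bounded below and all $c<F_*$. Let $\Null(n,d)$ be the least $\ell$ such that $-1\in\mQ(p)_{2\ell}$ for all $p\in\R[x]_d$ with $\inf_{\R^n}p>0$. The latter is finite by \cite{LPR}.

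\begin{corollary}\label{cor:null}
For $n\ge2$ and even $d\ge2$,
\[
\Null(n,d/2)\le\Grad(n,d)\le nd+(n+1)\Null(n,d).
\]
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{p:upper}. For the lower bound, take $F=p^2$ and $0<c<F_*$. Both $F$ and its partial derivatives are multiples of $p$. So $F-c\in\mQ(\nabla F)_{2k}$ implies $-c\in\mQ(p)_{2k}$.
\end{proof}

\subsection{The role of real solutions}
The examples in Section~\ref{sec:lower} were built to have only real solutions. We now show that this is essentially forced. \emph{Generic} means outside a proper algebraic subset of one of two spaces: all square systems of given degrees $d_i\ge2$, or the gradient systems of polynomials of a given degree $d\ge4$. Generic systems satisfy Assumption~\ref{ass:inf}. The following uniform position lemma is proved in Appendix~\ref{app:up}.

\begin{lemma}\label{l:up}
A generic system has $N$ distinct complex solutions. For every subset $Y$ of them and every $k$, the restrictions to $Y$ of the polynomials of degree at most $k$ form a space of dimension $\min(|Y|,H(k))$.
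\end{lemma}

\begin{theorem}\label{thm:real}
Let $g$ be a generic real system with $\nu$ nonreal solutions. Let $2k\ge\fn$, and put $D(k):=N-H(k)$.
\begin{enumerate}
\item[(a)] If $\nu>2D(k)$, then every feasible functional of order $k$ is given by a probability measure on the real solutions. Moreover, order $k$ is exact for every $f\in\R[x]_{2k}$.
\item[(b)] If $\nu<D(k)$, then $f_k^{mom}<f_*$ for some $f\in\R[x]_{2k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $A_{2k}=A$. So a feasible functional is uniquely of the form $\Lambda(p)=\sum_\xi w_\xi p(\xi)$, where $\xi$ runs over the solutions and $w_{\bar\xi}=\overline{w_\xi}$.

(a) Let $Y=\{\xi:w_\xi\ne0\}$. The form $q\mapsto\Lambda(q^2)$ is nondegenerate on the $|Y|$-dimensional space of restrictions of real polynomials to $Y$. Each conjugate pair contributes one positive and one negative square. The positive index $\pi$ of the form thus satisfies $\pi\le N-\nu/2<H(k)$.

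The form is positive semidefinite on the image of $\R[x]_k$. Lemma~\ref{l:up} then gives $\min(|Y|,H(k))\le\pi$, and so $|Y|\le\pi$. The form is therefore positive definite, which means that $Y$ is real and all weights are positive.

By duality, the closure of the image of $\Sigma_{2k}$ in $A$ is the cone of elements that are nonnegative at the real solutions. (The argument above did not use $\Lambda(1)=1$.) A convex set contains the interior of its closure. So $f-c\in\mQ(g)_{2k}$ for all $c<f_*$, by Theorem~\ref{thm:ci}(a).

(b) There are more than $H(k)$ real solutions. Give one of them a small negative weight and the others weight $1$, and normalize. By Lemma~\ref{l:up} the functional is feasible. It is not given by a probability measure on the real solutions, so some $f$ separates it from all such measures.
\end{proof}

For gradient systems, $D(k)/N$ is the probability that a sum of $n$ independent uniform variables on $\{0,\ldots,d-2\}$ exceeds $k$. Suppose that a generic $F$ attains its minimum and that some order $k\ge(\frac12+\epsilon)n(d-2)$ is not exact. Hoeffding's inequality then shows that at most a fraction $2\exp(-2\epsilon^2n)$ of its critical points are nonreal.

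At $k=\lceil\fn/2\rceil$ we have $N-2D(k)\ge N/(\fn+1)$, because the sequence $H(t)-H(t-1)$ is symmetric and unimodal. So this order is exact for a generic system with fewer than $N/(\fn+1)$ real solutions. A random Kostlan system has $\sqrt N$ real solutions on average \cite{SS}. By Markov's inequality, with probability at least $1-(\fn+1)/\sqrt N$, order $\lceil\fn/2\rceil$ is exact for all objectives of degree at most $\fn$.

\section{Conclusion and perspectives}\label{sec:con}

Under Malgrange's condition below the minimum, the worst-case order of the gradient relaxation lies between $(n-3)(d-2)$ and $nd$. Under the generic condition of \cite{HQ} it is $n(d-2)-O(d)$, and the hard generic instances have almost all their critical points real. No bound polynomial in $n$ holds for the Jacobian relaxation.

Three questions remain. The first is whether $nd$ can be replaced by $n(d-2)+O(d)$ under Assumption~\ref{ass:mal}. The second is when the certificate of Theorem~\ref{thm:main}(a) exists at $c=F_*$ with the same degree; the polynomial of Section~\ref{sec:lower} shows that it may not exist in any degree. The third is whether the gap of size $O(d)$ in Theorem~\ref{thm:main}(b) can be reduced to an absolute constant.

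\appendix

\section{Proof of Lemma~\ref{l:loj}}\label{app:loj}

Suppose that no constant works. Since $K=K(F)$ is finite, semialgebraic choice gives a semialgebraic arc $x(t)\in\CC^n$, for small $t>0$, such that $w(t):=F(x(t))$ satisfies
\begin{equation}\label{eq:arc}
\rho(x(t))\,|\nabla F(x(t))|<t\min\big(1,\dist(w(t),K)\big).
\end{equation}
For small $t$ the arc is given by convergent Puiseux series, so $|tx'(t)|\le C\rho(x(t))$. The chain rule and \eqref{eq:arc} give $|w'(t)|\le C\min(1,\dist(w(t),K))$. Hence $w(t)$ has a finite limit $a$ as $t\to0$, and $a\in K$ by \eqref{eq:arc}. Now $|w'|\le C|w-a|$, so $w\equiv a$ by Gronwall's inequality. This contradicts the strict inequality in \eqref{eq:arc}. \qed

\section{Proofs of Lemmas~\ref{l:form} and~\ref{l:jac}}\label{app:forms}

\begin{proof}[Proof of Lemma~\ref{l:form}]
We follow Hilbert's construction. Let
\[
\Gamma=\{0,\ldots,e-1\}^m,\qquad p(u)=\prod_{j=0}^{e-1}(u-j),\qquad G_0=\sum_{i=1}^mp(z_i)^2.
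\]
Our choice of $m$ gives $e<m(e-1)<d$. The mixed finite difference of order $e-1$ in each variable therefore annihilates polynomials of degree at most $e$. So there are constants $c_v$ with $q(0)=\sum_{v\in\Gamma\setminus\{0\}}c_vq(v)$ for all such $q$. Choose $\eta>0$ with $\eta\sum_v|c_v|<1$. By interpolation, choose $G_1$ of degree at most $m(e-1)$ with $G_1(0)=1$ and $G_1=\eta^2$ on $\Gamma\setminus\{0\}$. Let $\Phi$ be the homogenization of $G=G_0+\epsilon G_1$, for small $\epsilon>0$.

The homogenization of $G_0$ is nonnegative, and its real projective zeros are the points of $\Gamma$, where $G_1>0$. So $\Phi$ is positive definite. If $G=|q|^2$ for a vector $q$ of real polynomials of degree at most $e$, then $\sqrt\epsilon=|q(0)|\le\eta\sqrt\epsilon\sum_v|c_v|$, which is false. So $\Phi$ is not SOS.

The polynomial $pp'$ has $d-1$ simple real roots. Hence $G_0$ has $(d-1)^m$ nondegenerate real critical points, and so does $G$. Since $G^\infty=\sum_iz_i^d$, there are no other complex critical points of $G$, and $\Phi$ has no nonzero critical point with $t=0$. A critical point of $\Phi$ with $t\ne0$ would give a critical point of $G$ with value $0$. This is impossible, because all critical points of $G$ are real.
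\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:jac}]
We integrate along a linear flow, as is done for SOS Lyapunov functions in \cite{AP}. Let $\tau\in J(\Phi)$ be a nonzero SOS form of degree at most $d$. Its degree is even and at least $d-1$, so $\tau(z)=\nabla\Phi(z)\cdot Vz$ for a real matrix $V$. For $T>0$,
\begin{equation}\label{eq:flow}
\Phi(z)-\Phi(\exp(-TV)z)=\int_0^T\tau(\exp(-sV)z)\,ds
\end{equation}
is a nonzero SOS form. So $\exp(-TV)$ maps the compact star body $\{\Phi\le1\}$ onto a proper closed subset of itself, which has smaller volume. These matrices are therefore bounded, and their determinants tend to $0$ as $T\to\infty$. Let $S$ be one of their limit points; it is singular.

The SOS cone is closed, so $\Phi(z)-\Phi(Sz)$ is SOS by \eqref{eq:flow}. The form $\Phi(Sz)$ is nonnegative and depends on at most $m$ linear forms. It is thus a binary form or a ternary quartic, and it is SOS by Hilbert's theorem \cite{Hil}. Hence $\Phi$ is SOS, a contradiction.
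\end{proof}

\section{Proof of Lemma~\ref{l:up}}\label{app:up}

We use the monodromy method of Harris \cite{Har}. Let $U$ be the complex vector space of systems in either family. Let $U^\circ$ be the Zariski open set where Assumption~\ref{ass:inf} holds and the $N$ solutions are distinct.

For $\xi\ne\xi'$, the conditions $g(\xi)=g(\xi')=0$ are $2n$ independent linear conditions on $U$. For gradients, this holds because a cubic can have arbitrary gradients at two given points. So the variety of such triples $(g,\xi,\xi')$ is irreducible, and the monodromy group over $U^\circ$ is doubly transitive.

The variety $\{(g,\xi):g(\xi)=0\}$ is a vector bundle over $\CC^n$, hence smooth. The group therefore contains a transposition as soon as some system in $U$ has one double solution and $N-2$ simple ones. In the first family, \eqref{eq:double} is such a system. In the second, take the gradient of
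\[
Q(x_1)+\sum_{j\ge2}P(x_j)-\epsilon x_1\sum_{j\ge2}x_j^2,
\]
where $P$ and $Q$ have degree $d$, the roots of $P'$ are real and simple and include $0$, and $Q'$ has a double root at $0$ and otherwise simple roots. For small $\epsilon\ne0$ the origin remains a double solution. Every other double solution $(0,b)$ of the unperturbed system splits, since near it the system reduces to $Q'(x_1)=\epsilon(|b|^2+O(\epsilon))$.

The monodromy group is thus the full symmetric group. Hence the variety of systems in $U^\circ$ with an ordered list of $H(k)$ distinct solutions is irreducible. By Theorem~\ref{thm:ci}(a), some such list imposes independent conditions on polynomials of degree at most $k$. The lists that do not therefore form a proper closed subset, whose image in $U^\circ$ is also proper and closed. Remove these images for $0\le k\le\fn$. \qed

\end{document}
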